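# Sharp Lower Bounds for $k_n$-Nearest Neighbor Estimators of Entropy on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mnatsakanov, Misra, Li, and Harner conjectured that the univariate $k_n$-nearest neighbor estimator of entropy converges at the rate $(nk_n)^{-1/2}$ for a uniform density and at the rate $n^{-1/2}$ otherwise. Let $k_n\to\infty$ and $k_n/n\to0$. For every density on the line with finite entropy, we prove that $nk_n$ times the variance has lower limit at least $13/16$, and that it tends to infinity unless the density is uniform on some set. For the mean squared error the corresponding constant is $11/6$. On an interval the conjectured rate holds if and only if $k_n=O(n^{1/3})$, and $11/6$ is attained when $k_n=o(n^{1/3})$. For $k_n=o(\sqrt n)$, both statements about the variance are sharp along subsequences: the uniform density on a suitable set attains $13/16$, and non-uniform densities come within any diverging factor of $(nk_n)^{-1}$.

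**Key words:** entropy estimator, $k_n$-nearest neighbor, variance lower bound, superefficiency.

**Mathematics Subject Classification:** primary 62G05; secondary 62G20, 94A17.

## 1. INTRODUCTION AND PRELIMINARIES

Nearest neighbor estimators of entropy are used in molecular simulation, in goodness-of-fit testing, and elsewhere. The usual reason for letting the number of neighbors grow with the sample size is to reduce the variance. We determine how large this reduction can be in dimension one.

Let $X_1,\dots,X_n$ be independent real random variables with a density $f$ such that

$$\int f|\log f|<\infty, \tag{1}$$

and let $H(f)=-\int f\log f$. If $R_i$ is the distance from $X_i$ to its $k_n$th nearest neighbor and $\psi$ is the digamma function, the estimator is

$$\hat G_n=\frac1n\sum_{i=1}^n\log(2nR_i)-\psi(k_n).$$

Put $\sigma_n^2(f)=\mathrm{Var}_f\,\hat G_n$ and $\mathrm{MSE}_n(f)=\mathbf E_f(\hat G_n-H(f))^2$, both being infinite if $\hat G_n\notin L_2$. Throughout,

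$$k=k_n\to\infty,\qquad k_n/n\to0. \tag{2}$$

We call $f$ *uniform* if $f=1_A/|A|$ a.e. for a measurable set $A$, where $|A|$ is its Lebesgue measure.

The estimator goes back to Kozachenko and Leonenko [2] for $k=1$, and to Singh *et al.* [3] and Goria *et al.* [4] for fixed $k$. Mnatsakanov *et al.* [1] proved $L_2$-consistency under logarithmic moment conditions when $k_n\to\infty$ and $k_n=o(\sqrt n)$. Guided by simulations and by the work of van Es [5] on spacings, they conjectured the rate $(nk_n)^{-1/2}$ in the univariate uniform model and the rate $n^{-1/2}$ in the other univariate models.

Precise results on the variance have since been obtained under regularity conditions. For $k=1$, see Penrose and Yukich [6] and Delattre and Fournier [7]. For smooth densities and a range of growing $k_n$, Berrett *et al.* [8] proved that $n\sigma_n^2\to\mathrm{Var}\log f(X_1)$; Sricharan *et al.* [9] had treated a data-split estimator. Example 1 of [8] also gives the exact bias for the uniform density on an interval, which in our normalization is

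$$\mathbf E\hat G_n-H(f)=(\log4-1)\frac kn+\log n-\psi(n). \tag{3}$$

Singh and Póczos [10] give upper bounds for the variance. Without smoothness, Devroye and Györfi [11] characterized $L_1$-consistency for $k=1$. Chatterjee [12] obtained a normal approximation for general nearest neighbor statistics, which needs a lower bound on the variance as an input. We know of no earlier lower bound for $\sigma_n^2$ that covers growing $k_n$ and arbitrary densities.

In Section 2 we prove, under (1) and (2) alone, that

$$\liminf nk_n\sigma_n^2(f)\ge\frac{13}{16},\qquad \liminf nk_n\mathrm{MSE}_n(f)\ge\frac{11}6,$$

and that $nk_n\sigma_n^2(f)\to\infty$ unless $f$ is uniform. One might expect the uniform density on an interval to minimize the variance, and $n^{-1}\mathrm{Var}\log f(X_1)$ to be an asymptotic lower bound for every $f$. The examples of Section 3, which assume $k_n=o(\sqrt n)$, show that both expectations are false and that our bounds cannot be improved.

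**Remark 1.** Both constants come from one family of functions. Let

$$h_b(u)=\Big(\mathrm{sign}\big(u-\tfrac12\big)+b(1-u)\Big)1\{0<u<1\},\qquad V(b)=\int h_b^2=1-\frac b2+\frac{b^2}3. \tag{4}$$

For the nearly constant densities of Section 3, the quadratic part of $\hat G_n$ has kernel proportional to $h_b$. The parameter $b$ is the average second derivative of the logarithm of the radius of a ball with respect to its probability, measured in units of $k/n$. On an interval $b=-1$, and $V(-1)=11/6$. Small ripples in the density change $b$, and the minimum of $V$ is $V(3/4)=13/16$.

**Remark 2.** Bounding a variance from below by one term of an orthogonal expansion is a standard device; see Hoeffding [13] and Last *et al.* [14]. The difficulty here is that a small fraction of the sample may dominate that term. We handle this by choosing test statistics for which the uncontrolled contributions have a known sign. The argument uses the probability integral transform, and we make no claim in higher dimensions.

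## 2. LOWER BOUNDS FOR THE VARIANCE AND THE MEAN SQUARED ERROR

If $\mathbf E\log^+|X_1|=\infty$, then $\mathbf E\hat G_n=\infty$. This is shown in [11] under (1) for $k=1$, and $R_i$ increases with $k$. We may therefore assume that $\mathbf E\log^+|X_1|<\infty$. Then $\log|X_1-X_2|$ is integrable, by (1) and the inequality $ab\le a\log^+a+e^b$. Hence so is $\log R_1$. All arguments of this section also apply along subsequences of $n$.

Let $\mu$, $F$, and $Q$ be the law, distribution function, and quantile function of $X_1$, and let $U_i=F(X_i)$. With a center $x$ and a radius $r>0$ we associate

$$v=F(x),\qquad I=[F(x-r),F(x+r)],\qquad s=|I|.$$

Put $\nu(dx,dr)=\mu(dx)\,dr/r$, and let $\rho(x,s)$ be the least radius at which the ball about $x$ has probability $s$. Let $\beta$ be the Beta$(k,n-k)$ density and

$$B(s)=\int_s^1\beta=\mathbf P\{\mathrm{Bin}(n-1,s)<k\}.$$

The mode of $\beta$ is $t=(k-1)/(n-2)$. With $u=s/t$,

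$$t\beta(t)\sim\sqrt{\frac k{2\pi}},\qquad \frac{\beta(s)}{\beta(t)}\le(ue^{1-u})^{k-1},\qquad -\beta'(s)=\frac{(k-1)(u-1)}{s(1-s)}\,\beta(s). \tag{5}$$

It follows from (5) and the explicit form of $\beta$ that, for $j=0,1,2$ and large $n$,

$$ts^j|\beta^{(j)}(s)|\le Ck^3(ue^{1-u})^{k/2}\quad(s\le\tfrac14),\qquad |\beta^{(j)}(s)|\le e^{-cn}(1-s)\quad(s\ge\tfrac14). \tag{6}$$

We call $s$, or the pair $(x,r)$, *central* if $|u-1|\le k^{-1/3}$.

**Lemma 2.1.** *Let $g$ be bounded on $[0,1]$ with $\int g=0$. Let $\kappa$ be bounded and symmetric on $[0,1]^2$ with $\int\kappa(\cdot,z)\,dz=0$, and put $W=\sum_{i\ne j}\kappa(U_i,U_j)$. Then*

$$\mathrm{Cov}\Big(\hat G_n,\sum_i g(U_i)\Big)=\mathbf E[g(U_1)\log R_1]-\int\beta(s)\Big(\int_Ig\Big)d\nu, \tag{7}$$

$$\mathrm{Cov}(\hat G_n,W)=\int J\,d\nu,\qquad J=-2\beta(s)\int_I\kappa(v,z)\,dz-\beta'(s)\iint_{I^2}\kappa. \tag{8}$$

*Moreover, $J=\mathbf E[1\{R_1>r\}W\mid X_1=x]$ and $\mathrm{Var}\,W=2n(n-1)\|\kappa\|_2^2$.*

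*Proof.* Given $X_1=x$, the event $R_1>r$ means that fewer than $k$ of $U_2,\dots,U_n$ lie in $I$. Hence, as polynomials in $\theta$,

$$\mathbf E\Big[1\{R_1>r\}\prod_{i\ge2}(1+\theta g(U_i))\,\Big|\,X_1=x\Big]=B\Big(s+\theta\int_Ig\Big).$$

The first two derivatives at $\theta=0$ are $-\beta(s)\int_Ig$ and $-\beta'(s)(\int_Ig)^2$. The second identity extends from $g\otimes g$ to $\kappa$ by linearity and $L_2$-approximation. The first, applied to $\kappa(v,\cdot)$, handles the terms of $W$ that contain $U_1$. This gives $J$. Now use the symmetry of the sample, Fubini's theorem, and

$$\log R_1=\int_0^\infty\big(1\{R_1>r\}-1\{r<1\}\big)\frac{dr}r.$$

The variance formula is the usual one for a degenerate $U$-statistic. □

Our kernels will have the form $\kappa=-\partial_1\partial_2\Theta$ on $\{y<z\}$, extended by symmetry. Here $\Theta(y,z)$ has compact support in $(0,1)^2$ and vanishes on the diagonal together with its first derivatives. For $y\le v\le z$, integration gives

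$$\int_y^z\kappa(v,\cdot)=\partial_2\Theta(y,v)-\partial_1\Theta(v,z),\qquad \iint_{[y,z]^2}\kappa=2\Theta(y,z). \tag{9}$$

In particular, $\int_0^1\kappa(v,\cdot)=0$.

The next two lemmas are proved in the Appendix. The first shows that non-central pairs contribute $o(1)$ to the $\nu$-integrals in (7) and (8) whenever $g$ and $\kappa$ are bounded uniformly in $n$.

**Lemma 2.2.** (i) *The function $s\mapsto\int\log(\rho(x,s)/s)\,\mu(dx)$ is bounded on $(0,1/4]$.*

(ii) *The $\nu$-integral of $s\beta(s)+s^2|\beta'(s)|+|B(s)-1\{s<t\}|$ over the non-central pairs tends to zero.*

Call a compact set $K\subset\{0<f<\infty\}$ *regular* if $\mu(K)>0$, the restriction $f|_K$ is continuous, and $(F(x+h)-F(x))/h\to f(x)$ uniformly on $K$ as $h\to0$. By the theorems of Lebesgue, Egorov, and Lusin, there are regular sets with $\mu(K)$ arbitrarily close to one. Fix such a set and put $E=F(K)$. This is a compact subset of $(0,1)$ with $|E|=\mu(K)$.

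**Lemma 2.3.** (i) *Uniformly over central pairs with $\mathrm{dist}(v,E)\le4t$, the endpoints of $I$ are $v\pm t/2+o(t)$. Uniformly over central pairs with $x\in K$, we have $2rf(x)/t\to1$.*

(ii) *There are sets $K_n\subset K$ with $\mu(K\setminus K_n)\to0$ such that, uniformly in $x\in K_n$,*

$$a_n(x):=\int_{\rm central}t\beta(s)\frac{dr}r\to1,\qquad \int_{\rm central}k(u-1)^2\,t\beta(s)\frac{dr}r\to1.$$

Off $K_n$, the function $a_n$ can be very large. The next lemma controls this part when the variance is of order $(nk)^{-1}$.

**Lemma 2.4.** *Suppose that $nk\sigma_n^2$ is bounded. Let $g_n(x,r)$ be uniformly bounded functions on the central pairs that vanish when $\mathrm{dist}(v,E)>3t$. Suppose that, for a.e. $x\in K$, $g_n(x,r)\to g_\infty(x)$ uniformly over central $r$. Then*

$$\int_{\rm central}t\beta(s)\,g_n\,d\nu\to\int_Kg_\infty\,d\mu.$$

*Proof.* Let $D_n=\{v:\mathrm{dist}(v,E)\le3t\}\setminus F(K_n)$. Since $E$ is compact, $|D_n|\to0$. By Lemma 2.3 (ii) and dominated convergence, it suffices to show that $\int_{F^{-1}(D_n)}a_n\,d\mu\to0$.

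Let $\chi$ be the indicator of $D_n+t/4$. Take a smooth function $\vartheta$ supported in $(1/4,3/4)$ and equal to one near $1/2$, and put

$$\Theta(y,z)=t\,\vartheta\Big(\frac{z-y}t\Big)\int_{y+t/4}^{z-t/4}\chi.$$

The corresponding kernel is

$$\kappa(y,z)=\frac1t\,\vartheta''\Big(\frac{z-y}t\Big)\int_{y+t/4}^{z-t/4}\chi+\vartheta'\Big(\frac{z-y}t\Big)\big(\chi(y+t/4)+\chi(z-t/4)\big).$$

No derivative of $\chi$ occurs, so $|\kappa|\le C$ and $\|\kappa\|_2^2\le Ct|D_n|$. Also, $\kappa(v,\cdot)=0$ when $\mathrm{dist}(v,E)>4t$.

For central pairs $\vartheta(u)=0$, so the second term of $J$ vanishes. By (9) and Lemma 2.3 (i), for large $n$ and all central pairs,

$$J=-2t\beta(s)\big(\chi(v+t/4)+\chi(v-t/4)\big)\le-2t\beta(s)1_{D_n}(v).$$

Consequently,

$$2\int_{F^{-1}(D_n)}a_n\,d\mu\le|\mathrm{Cov}(\hat G_n,W)|+o(1)\le C\big(nk\sigma_n^2|D_n|\big)^{1/2}+o(1)\to0.\qquad\square$$

**Theorem 2.1.** *Under* (1) *and* (2),

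$$\liminf_{n\to\infty}nk_n\sigma_n^2(f)\ge\frac{13}{16}.$$

*If $f$ is not uniform, then $nk_n\sigma_n^2(f)\to\infty$.*

*Proof.* We work along a subsequence on which $nk\sigma_n^2$ is bounded; if there is none, there is nothing to prove.

We first show that $f$ is uniform. Let $g$ be bounded and supported in $E$, with $\int g=0$. At Lebesgue points of $g$ we have $t^{-1}\int_Ig\to g(v)$. By Lemma 2.4, the last term of (7) therefore tends to $\int g=0$. Next,

$$\mathbf E[\log R_1\mid X_1=x]-\log\rho(x,t)=\int_0^\infty\big(B(s)-1\{s<t\}\big)\frac{dr}r.$$

This tends to zero in $L_1(K,\mu)$, by Lemma 2.2 (ii) for non-central $r$ and by Lemma 2.3 (i) for central $r$. Since $\log\rho(x,t)=\log(t/2)-\log f(x)+o(1)$ uniformly on $K$, the covariance (7) tends to $-\int_Kg(F)\log f\,d\mu$.

On the other hand, this covariance is at most $\sigma_n\sqrt n\,\|g\|_2=O(k^{-1/2})$ in absolute value. As $g$ is arbitrary, $f$ is a.e. constant on $K$. Letting $\mu(K)\to1$ shows that $f$ is uniform.

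We turn to the constant. Given $b$ and $\varepsilon>0$, choose a compactly supported $C^1$ function $\Psi$ on $[0,\infty)$ such that

$$\Psi(0)=\Psi'(0)=0,\qquad \Psi''=h_b\ \text{ on }(0,1),\qquad \int_1^\infty(\Psi'')^2\le\varepsilon.$$

It suffices to continue $\Psi$ beyond $1$ by a cubic polynomial on a long interval. By (4),

$$\Psi'(\tfrac12)=\frac{3b}8-\frac12,\qquad \Psi'(1)=\frac b2,\qquad \Psi(1)=\frac b3-\frac14. \tag{10}$$

For a smooth function $\chi$ with compact support in $(0,1)$, put

$$\Theta(y,z)=t^2\chi\Big(\frac{y+z}2\Big)\Psi\Big(\frac{z-y}t\Big),\qquad\text{so that}\quad \kappa=\chi\Psi''-\frac{t^2}4\chi''\Psi. \tag{11}$$

Take $b=3/4$. Let $\chi$ be the convolution of $1_E$ with a fixed smooth probability density rescaled to $[-t,t]$. The functions $\chi$, $t\chi'$, and $t^2\chi''$ are uniformly bounded and vanish at distance more than $t$ from $E$. If $v$ is a density point of $E$, they tend to $1$, $0$, and $0$ uniformly on $[v-2t,v+2t]$. Hence $\kappa$ is uniformly bounded and

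$$\mathrm{Var}\,W\le4nk\big(|E|(V(3/4)+\varepsilon)+o(1)\big). \tag{12}$$

By (9) and Lemma 2.3 (i), $t^{-1}\int_I\kappa(v,\cdot)\to2\Psi'(1/2)$ for a.e. $x\in K$. By Lemma 2.4, the first term of $J$ contributes $-4\Psi'(1/2)|E|+o(1)$ to (8).

By (5) and (9), the second term of $J$ equals

$$2t\beta(s)\,\frac{(k-1)(u-1)\Psi(u)}{u(1-s)}\,\chi(\text{midpoint of }I).$$

For $b=3/4$ we have $\Psi(1)=0<\Psi'(1)$, so this term is *nonnegative for all central pairs* when $n$ is large. We may therefore discard the centers outside $K_n$. By Lemma 2.3 (ii), the remaining centers contribute $2\Psi'(1)|E|+o(1)$. Thus, by (10),

$$\liminf\mathrm{Cov}(\hat G_n,W)\ge\Big(\frac78+\frac34\Big)|E|=2V(3/4)|E|.$$

With (12), the Cauchy–Schwarz inequality gives

$$\liminf nk\sigma_n^2\ge\frac{V(3/4)^2\,|E|}{V(3/4)+\varepsilon}.$$

Let $\varepsilon\to0$ and $|E|\to1$. □

A variance constant below $11/6$ can be obtained only at the cost of a bias of larger order. This leads to the second bound.

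**Theorem 2.2.** *Assume* (1) *and* (2), *and let $k_n^3/n\to\lambda\in[0,\infty]$. Then*

$$\liminf_{n\to\infty}nk_n\mathrm{MSE}_n(f)\ge\frac{11}6+(\log4-1)^2\lambda.$$

*Proof.* Consider a subsequence on which $nk\,\mathrm{MSE}_n$ is bounded. By Theorem 2.1, $f$ is uniform. After a change of scale, $f$ takes only the values $0$ and $1$, and $H(f)=0$. Then $|X_i-X_j|\ge|U_i-U_j|$, so by (3) the bias is at least $(\log4-1)k/n$. Hence $k=O(n^{1/3})$, and it remains to prove that $\liminf nk\sigma_n^2\ge11/6$.

The variable $M=\mu([X_1-R_1,X_1+R_1])$ has density $\beta$ and is independent of $X_1$. Almost surely,

$$\log(2R_1)=\log M+e(X_1,M),\qquad e(x,s)=\log\frac{2\rho(x,s)}s\ge0.$$

Put $\bar e(s)=\int e(x,s)\,\mu(dx)$. Since $\mathbf E\log M=\psi(k)-\psi(n)$ and $\psi(n)<\log n$,

$$\int\beta\,\bar e\,ds\le\mathbf E\hat G_n=O\big((nk)^{-1/2}\big). \tag{13}$$

Use (11) with $b=-1$ and a fixed $\chi\ge0$. For fixed $x$, regard $I$ and $J$ as functions of $s$. The endpoints of $I$ are 1-Lipschitz in $s$, and $J=\mathbf E[1\{M>s\}W\mid X_1=x]$. Therefore

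$$|\mathbf E[We(X_1,M)]|\le\iint e\,|\partial_sJ|\,ds\,d\mu\le C\int\big(\beta+s|\beta'|+s^2|\beta''|\big)\bar e\,ds.$$

For central $s$, the expression in parentheses is at most $Ck^{4/3}\beta$. By (13), these $s$ contribute $O(k^{5/6}n^{-1/2})=o(1)$. The other values of $s$ contribute $o(1)$ by (6), Lemma 2.2 (i), and the finiteness of $\int_0^1\bar e=\mathbf E\log(2|X_1-X_2|)+1$.

Next, integration by parts gives

$$\mathbf E[W\log M]=\iint J\,\frac{ds}s\,d\mu=\iint\beta(s)\Big[-\frac2s\int_I\kappa(v,\cdot)+\frac{\partial}{\partial s}\Big(\frac1s\iint_{I^2}\kappa\Big)\Big]ds\,d\mu.$$

The bracket is uniformly bounded. For a.e. $x$, by (9) and (10), it converges uniformly over central $s$ to

$$\chi(v)\big(-4\Psi'(\tfrac12)+2\Psi'(1)-2\Psi(1)\big)=2V(-1)\chi(v).$$

Thus $\mathrm{Cov}(\hat G_n,W)\to2V(-1)\int\chi$, while $\mathrm{Var}\,W\le4nk\big((V(-1)+\varepsilon)\int\chi^2+o(1)\big)$. Apply the Cauchy–Schwarz inequality, and let $\varepsilon\to0$ and $\chi\uparrow1$. □

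## 3. EXAMPLES

In this section $\tau=k/n$. A *step density* equals constants $c_j>0$ on finitely many disjoint closed intervals and vanishes elsewhere. We modulate such a density at the scale of the nearest neighbor balls.

A *profile* is a smooth positive function $q$ with period at most $2$ and mean $1$. Put $P(v)=\int_0^vq$. For $v\in\mathbb R$ and $s>0$, let $I(v,s)=[y,z]$ be the interval of length $s$ with $P(y)+P(z)=2P(v)$. Define

$$\phi(v,s)=\log(P(z)-P(y)),\qquad\text{so that}\quad \phi'(v,s)=\frac{2}{(P(z)-P(y))\,(1/q(y)+1/q(z))}. \tag{14}$$

Primes on $\phi$ denote derivatives in $s$. Let $\Phi(s)$ be the mean of $\phi(\cdot,s)$ over a period.

Fix a smooth function $\zeta$ supported in $[1/2,2]$ and equal to one on $[3/4,3/2]$. Put $\tilde\phi(v,s)=\phi(v,1)+\int_1^s\zeta\phi'$ and

$$\Lambda(y)=\mathbf E\Big[\tilde\phi(y,\Gamma)-\int1\{y\in I(v,\Gamma)\}\,\tilde\phi'(v,\Gamma)\,dv\Big], \tag{15}$$

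where $k\Gamma$ has the gamma distribution with shape $k$ and scale one.

Let $f_0$ be a step density whose $j$th interval starts at $x_j$ and corresponds to the quantile levels $(u_{j-1},u_j)$. Given profiles $q_j$, let $f_n$ be the density with quantile function

$$Q(u)=x_j+\frac\tau{c_j}P_j\Big(\frac{u-u_{j-1}}\tau\Big),\qquad u_{j-1}<u<u_j.$$

On the $j$th piece $f_n$ takes the values $c_j/q_j$. The length of this piece differs from the original one by $O(\tau)$, so the pieces are disjoint for large $n$. For $u_{j-1}<u<u_j$, put

$$\ell(u)=-\log c_j+\Lambda_j\big((u-u_{j-1})/\tau\big).$$

**Lemma 3.1.** *Let $k\to\infty$ and $k=o(\sqrt n)$, and let $f_0$ be fixed. Suppose that the profiles, which may depend on $n$, satisfy*

$$C^{-1}\le q\le C,\qquad |\phi''|\le Ck^{1/4},\qquad \Big|\int_\Delta\phi''(v,s)\,dv\Big|\le C \tag{16}$$

*for $s\in[1/2,2]$ and all intervals $\Delta$ with $|\Delta|\le4$.*

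(i) *Under $f_n$, the variance of $n\hat G_n-\sum_i\ell(U_i)$ is $O(n/k)$.*

(ii) *Suppose also that each profile tends to one uniformly, and that $\int_\Delta\phi''(v,s)\,dv=b|\Delta|+o(1)$ uniformly for such $\Delta$ and for $s=1+O(k^{-1/2})$. Then this variance is $(V(b)+o(1))\,n/k$.*

The proof is given in the Appendix.

Let $\mathcal D$ be the set of densities on $[0,1]$ bounded by $2$, and let $\mathcal U$ be the set of its uniform members. Both are complete in the $L_1$ metric, and $\mathcal U$ is nowhere dense in $\mathcal D$. A property is *typical* if it holds on a countable intersection of open dense sets. By Baire's theorem, such an intersection is dense.

**Theorem 3.1.** *Fix sequences $k_n\to\infty$ and $\omega_n\to\infty$, with $k_n=o(\sqrt n)$.*

(i) *For the uniform density on an interval, $nk_n\sigma_n^2\to11/6$.*

(ii) *For a typical $f\in\mathcal U$, $\ \liminf nk_n\sigma_n^2(f)=13/16$.*

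(iii) *A typical $f\in\mathcal D$ is not uniform, and satisfies*

$$\liminf\frac{nk_n\sigma_n^2(f)}{\omega_n}=0\qquad\text{and}\qquad\liminf n\,\mathrm{MSE}_n(f)=0.$$

*Proof.* For (i), take $q\equiv1$. Then $\phi=\log s$, $\ell$ is constant, and Lemma 3.1 (ii) applies with $b=-1$.

For fixed $n$, we have $\hat G_n\in L_2([0,1]^n)$. Hence $\mathbf E_f\hat G_n$ and $\sigma_n^2(f)$ are continuous on $\mathcal D$ under weak-* convergence in $L_\infty$, and so also in $L_1$. The entropy is continuous on $\mathcal D$ in $L_1$. Thus the set on which one of the quantities in (ii) or (iii) falls below a given level for some $n\ge N$ is open. In view of Theorem 2.1, it remains to show that this set is dense for each $N$ and each level above the claimed lower limit.

We need the function $\Phi$ for the profile $q(v)=1+\varepsilon\cos\xi v$ with small $\varepsilon$. Let $m$ be the midpoint of $I(v,s)$, and put $\theta=\xi m$ and $\alpha=\xi s/2$. Then

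$$\phi=\log s+\log\Big(1+\varepsilon\,\frac{\sin\alpha}\alpha\cos\theta\Big),\qquad \xi v+\varepsilon\sin\xi v=\theta+\varepsilon\sin\theta\cos\alpha. \tag{17}$$

Hence $dv/dm=1+\varepsilon(\cos\alpha-1)\cos\theta+O(\varepsilon^2)$, with a remainder that is smooth and periodic in $(\theta,\alpha)$. Averaging $\phi\,dv/dm$ over $\theta$ gives, for $\alpha\ge1$,

$$\Phi(s)=\log s+\varepsilon^2\Big(\frac{\sin\alpha(\cos\alpha-1)}{2\alpha}-\frac{\sin^2\alpha}{4\alpha^2}\Big)+O\Big(\frac{\varepsilon^3}\alpha\Big). \tag{18}$$

The first two $\alpha$-derivatives of the remainder obey the same bound.

*Case* (ii). The uniform step densities supported in $(0,1)$ with height less than $2$ are dense in $\mathcal U$. Let $f_0$ be one of them. On every piece use the cosine profile with

$$\xi\in\pi+4\pi\mathbb Z,\qquad \xi\sim k^{2/5},\qquad \varepsilon^2\xi=7.$$

For $s\in[1/2,2]$, (14) gives $\phi'=1/s+O(\varepsilon)$ and $\phi''=O(\varepsilon\xi)=O(k^{1/5})$. Since the period is $2\pi/\xi$, we get $\int_\Delta\phi''dv=|\Delta|\Phi''(s)+O(\varepsilon)$. By (18),

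$$\Phi''(s)=-\frac1{s^2}+\frac7{4s}(\sin\alpha-2\sin2\alpha)+O(\varepsilon).$$

This is bounded. For $s=1+O(k^{-1/2})$ we have $\alpha=\pi/2+o(1)$ modulo $2\pi$, so $\Phi''(s)\to3/4$. Lemma 3.1 (ii) therefore applies with $b=3/4$.

By (17), $\phi=\log s+O(\varepsilon/\xi)$. Integration by parts shows that $\tilde\phi(\cdot,s)$ also has oscillation $O(\varepsilon/\xi)$. Again by (17), the set $\{v:y\in I(v,s)\}$ is an interval of length $s+O(\varepsilon/\xi)$, so the integral of $\phi'$ over it is $s\Phi'(s)+O(\varepsilon/\xi)$. Thus $\ell$ has oscillation $O(\varepsilon/\xi)=O(k^{-3/5})$, and $\mathrm{Var}\sum\ell(U_i)=o(n/k)$. Consequently,

$$nk\sigma_n^2(f_n)\to\frac{13}{16},\qquad \|f_n-f_0\|_1\to0.$$

It remains to replace $f_n$ by a uniform density. Fix a large $n$ and divide the support of $f_n$ into short intervals. Within each of them, place its mass on a subinterval at the constant height $\sup f_n$. The resulting densities belong to $\mathcal U$ and lie within $O(\varepsilon)$ of $f_n$ in $L_1$. As the mesh tends to zero, they converge weak-* to $f_n$, so their variances tend to $\sigma_n^2(f_n)$. This proves (ii).

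*Case* (iii), *the variance.* The step densities supported in $(0,1)$ with all $c_j<2$ are dense in $\mathcal D$. Let $f_0$ be one of them.

Consider a fixed profile of period one; it satisfies (16). Here $\phi(\cdot,1)=0$, and $\{v:y\in I(v,1)\}$ is exactly one period. The bracket in (15) is a smooth function of $\Gamma$ with bounded second derivative, and $\mathbf E\Gamma=1$, $\mathrm{Var}\,\Gamma=1/k$. Hence

$$\Lambda(y)=-\Phi'(1)+O(1/k).$$

The function $\gamma=(P^{-1})'$ can be any smooth positive function with period one and mean one. By (14),

$$\Phi'(1)=\int_0^1\frac{\gamma(x)}{\gamma(x+1/2)}\,dx.$$

Take $\gamma$ proportional to $1-a\chi$. Here $\chi$ is a smooth periodic function with $0\le\chi\le1$, equal to one on some interval, and supported in an interval of small length $\delta$ in each period. Then $\gamma\le1/(1-\delta)$. As $a$ runs through $[0,1)$, $\Phi'(1)$ varies continuously from $1$ to $\infty$. We can therefore choose the $j$th profile so that

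$$\Phi_j'(1)=1+\log(2/c_j).$$

With this choice, $\ell=-1-\log2+O(1/k)$ on all pieces, so the linear part of the estimator is negligible. Lemma 3.1 (i) gives $nk\sigma_n^2(f_n)=O(1)=o(\omega_n)$. For small $\delta$ and large $n$, we also have $f_n\in\mathcal D$ and $\|f_n-f_0\|_1=O(\delta)$. This proves the first assertion.

*Case* (iii), *the mean squared error.* We may assume that the first piece of $f_0$ has height one and arbitrarily small probability $p_1$. On that piece use the cosine profile with a small fixed $\varepsilon$ and $\xi\in[\pi,2\pi]$. On the other pieces use the profiles just constructed. On the first piece $\ell$ is bounded by an absolute constant. Hence $n\sigma_n^2(f_n)\le C_0p_1+o(1)$ uniformly in $\xi$, where $C_0$ is absolute.

Let $p_j=u_j-u_{j-1}$, and let $L_j$ be the mean of $\log q_j$. By dominated convergence and the identity $H(f_n)=\int_0^1\log Q'$,

$$\mathbf E_{f_n}\hat G_n-H(f_n)\to\sum_jp_j\big(\Phi_j(1)-L_j\big).$$

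The terms with $j\ge2$ total $O(\delta)$. We have $L_1=-\varepsilon^2/4+O(\varepsilon^3)$, so (18) gives

$$\frac{\Phi_1(1)-L_1}{\varepsilon^2}=\begin{cases}\frac14-\frac1\pi-\frac1{\pi^2}+O(\varepsilon)<0,&\xi=\pi,\\[2pt] \frac14+O(\varepsilon)>0,&\xi=2\pi.\end{cases}$$

Choose $\delta$ much smaller than $p_1\varepsilon^2$. For large $n$ the bias, which is continuous in $\xi$, changes sign on $[\pi,2\pi]$ and hence vanishes at some $\xi$. For this $\xi$,

$$n\,\mathrm{MSE}_n(f_n)\le C_0p_1+o(1),\qquad \|f_n-f_0\|_1=O(p_1).$$

Since $p_1$ is arbitrarily small, the proof is complete. □

Combining (3) with Theorems 2.2 and 3.1 (i) settles the conjecture of [1] for the uniform model.

**Corollary 3.1.** *Assume* (2). *A density satisfying* (1) *with $\mathrm{MSE}_n=O((nk_n)^{-1})$ exists if and only if $k_n=O(n^{1/3})$, and every such density is uniform. For the uniform density on an interval and $k_n=o(\sqrt n)$,*

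$$\mathrm{MSE}_n\sim\frac{11}{6nk_n}+(\log4-1)^2\frac{k_n^2}{n^2},$$

*so the bound of Theorem 2.2 is attained. For this density, the asymptotically best choice subject to* (2) *is*

$$k_n\sim\Big(\frac{11\,n}{12(\log4-1)^2}\Big)^{1/3}\approx1.83\,n^{1/3},\qquad\text{and then}\quad \sqrt{nk_n\mathrm{MSE}_n}\to\frac{\sqrt{11}}2\approx1.658.$$

Table 1 compares this with the simulations in [1]. The rule $0.44\log^2n$ fitted there is close to $1.83\,n^{1/3}$ over the simulated range, and the reported values for large $n$ are close to $\sqrt{11}/2$.

**Table 1.** The uniform distribution on $[0,1]$

| $n$ | 50 | 200 | 1000 | 2000 | 5000 | 7000 |
|---|---|---|---|---|---|---|
| $0.44\log^2n$ | 6.7 | 12.4 | 21.0 | 25.4 | 31.9 | 34.5 |
| $1.83\,n^{1/3}$ | 6.7 | 10.7 | 18.3 | 23.1 | 31.3 | 35.0 |
| $\sqrt{nk_n\mathrm{MSE}_n}$ in [1, Table 2] | 1.78 | 1.73 | 1.71 | 1.68 | 1.67 | 1.63 |

## APPENDIX

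**Proof of Lemma 2.2.** Jensen's inequality on the ball of radius $\rho(x,s)$ gives

$$\log\frac{2\rho(x,s)}s\ge-\frac1s\int_{|w-v|\le s}\log^+f(Q(w))\,dw.$$

The $\mu$-integral of the right side is at least $-2\mathbf E\log^+f(X_1)$.

For the upper bound, let $v\le1/2$ and $s\le1/4$. Then

$$\rho(Q(v),s)\le Q(v+s)-Q(v)\le\big(1+Q(v)^2+Q(v+s)^2\big)\big(\arctan Q(v+s)-\arctan Q(v)\big).$$

The last factor has integral at most $\pi s$ over $(0,1/2)$. Jensen's inequality and $\mathbf E\log(1+X_1^2)<\infty$ now bound $\int_0^{1/2}\log(\rho/s)\,dv$ from above. The case $v>1/2$ is symmetric. This proves (i).

By (i), $\nu\{a\le s<2a\}\le C$ for $a\le1/8$. For $s<1/4$, by (5) and (6), the integrand in (ii) is at most $Ck^3(ue^{1-u})^{k/4}$. Summing over dyadic ranges, the non-central $s<1/4$ contribute $O(k^3e^{-ck^{1/3}})$.

For $s\ge1/4$, the integrand is at most $Ce^{-cn}(1-s)$. Such $s$ require $r\ge r_0$ for some $r_0>0$, and

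$$\int_{r\ge r_0}(1-s)\,d\nu=\mathbf E\log^+\big(|X_1-X_2|/r_0\big)<\infty.\qquad\square$$

**Proof of Lemma 2.3.** Choose $x_0\in K$ with $|F(x_0)-v|\le4t$, taking $x_0=x$ if $x\in K$. By the regularity of $K$ and the monotonicity of $F$,

$$F(x')-F(x_0)=f(x_0)(x'-x_0)+o(t)\qquad\text{whenever }|F(x')-F(x_0)|\le6t.$$

Taking $x'=x$ and $x'=x\pm r$ proves (i).

For (ii), let $E'=E\cap(E-t)$ and $m(w)=(Q(w)+Q(w+t))/2$. The function $m$ is strictly increasing and is differentiable at every point of $E'$. Since $Q'=1/f(Q)$ is bounded on $E$ and $|E\setminus E'|\to0$,

$$|m(E')|=\int_{E'}m'\to\int_EQ'=|K|.$$

Also, $m(E')$ lies within $O(t)$ of the compact set $K$. Hence $K_n=K\cap m(E')$ satisfies $|K\setminus K_n|\to0$, and so $\mu(K\setminus K_n)\to0$.

For $x\in K_n$ and $\rho=\rho(x,t)$, both points $x\pm\rho$ belong to $K$. Therefore

$$s-t=(2f(x)+o(1))(r-\rho)\qquad\text{uniformly for }0<r\le2\rho.$$

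This range contains all central $r$. With $w=\sqrt k\,(r/\rho-1)$, we get $\sqrt k\,(u-1)=(1+o(1))w$. For central $r$, we have $dr/r=(1+o(1))\,dw/\sqrt k$. Moreover, $t\beta(s)/\sqrt k$ tends to the standard normal density at $w$ and, by (5), is at most $Ce^{-w^2/8}$. Both limits follow by dominated convergence. □

**Proof of Lemma 3.1.** *Step 1: truncation and boundary terms.* Put $V_i=U_i/\tau$, and let $\tau M_i$ be the probability of the ball of radius $R_i$ about $X_i$. Up to a constant,

$$n\hat G_n=\sum_i\phi_n(V_i,M_i),\qquad \phi_n(v,s)=\log\big(2\rho(Q(\tau v),\tau s)/\tau\big).$$

Uniformly in $n$ and $v$, we have $\phi_n=\log s+O(1)$, and $\phi_n$ is Lipschitz in $s\in[1/2,2]$. Define $\tilde\phi_n$ from $\phi_n$ in the same way as $\tilde\phi$ from $\phi$.

Let $d_i=(\phi_n-\tilde\phi_n)(V_i,M_i)$, and let $d_i^+$ be the same quantity computed from the $(k+1)$st neighbor. We have $|d_i|\le C(1+|\log M_i|)$, and $d_i=0$ when $M_i\in[3/4,3/2]$. So $d_i$, and likewise $d_i^+$, has second moment $O(e^{-ck})$. Deleting one observation affects at most $2k+1$ summands. The Efron–Stein inequality [15] therefore gives

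$$\mathrm{Var}\sum_id_i\le(2k+1)\,n\,\mathbf E\big[d_1^2+k(d_1-d_1^+)^2\big]=o(n/k).$$

Next consider the observations with $V_i$ within distance $2$ of the end of a piece. Their number is binomial with mean $O(k)$. Also, $\tilde\phi_n(V_i,M_i)=\phi_n(V_i,1)+O(|M_i-1|)$, where $M_i$ is independent of $V_i$ and $\mathbf E(M_i-1)^4=O(k^{-2})$. By Hölder's inequality, the sum of $\tilde\phi_n(V_i,M_i)-\ell(U_i)$ over these observations has variance $O(k)=o(n/k)$.

Divide the rest of each piece into three equal intervals $A$. On such an interval, after a shift of the origin, $\tilde\phi_n=\tilde\phi-\log c_j$. The constant cancels against the one in $\ell$. Thus, for a configuration $\eta$, the contribution of $A$ is

$$S_A=\sum_{v\in\eta\cap A}\big(T(v,\eta\setminus\{v\})-\Lambda(v)\big),$$

where

$$T(v,\eta)=\tilde\phi(v,\tfrac12)+\int_{1/2}^21\{\eta(I(v,s))<k\}\,\tilde\phi'(v,s)\,ds.$$

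*Step 2: reduction to a Poisson process.* Let $\kappa_A(y,z)=h_b(|y-z|)1_A(y)1_A(z)$ and

$$Z_A=\sum_{y\ne z\in\eta}\kappa_A(y,z)-2k\sum_{y\in\eta}\int\kappa_A(y,z)\,dz.$$

We shall prove that, under the respective hypotheses of (i) and (ii),

$$\mathrm{Var}\,S_A=O(n/k),\qquad \mathrm{Var}\big(S_A-Z_A/(2k)\big)=o(n/k). \tag{19}$$

This suffices. Indeed, for $\kappa=\sum_A\kappa_A$ we have $\mathbf E\kappa(V_1,V_2)^2\sim2\tau V(b)$ and $\mathbf E\kappa(y,V_2)=O(\tau)$. Up to a constant and a term of variance $O(n\tau^2)$, the sum $\sum_AZ_A$ is the degenerate part of $\sum_{i\ne j}\kappa(V_i,V_j)$. Hence $\mathrm{Var}\sum_AZ_A/(2k)\sim V(b)\,n/k$.

The variables in (19) depend only on the points in a set of probability $a\le1/2$. If $N$ is the number of these points, their law has density

$$\frac{\mathbf P\{\mathrm{Poi}(n(1-a))=n-N\}}{\mathbf P\{\mathrm{Poi}(n)=n\}}\le C$$

with respect to that of a Poisson process of intensity $k$. It is therefore enough to prove (19) when $\eta$ is such a process on $\mathbb R$.

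Let $D_y$ denote the increment caused by adding the point $y$. The Fock space identity of Last and Penrose [16] states that, for square integrable $S$,

$$\mathbf ES^2=\sum_{m\ge0}k^m\int_{y_1<\dots<y_m}\big(\mathbf ED_{y_1}\cdots D_{y_m}S\big)^2dy_1\cdots dy_m.$$

Group the terms with $m\ge2$ by $(y,z)=(y_1,y_m)$, and apply the same identity to the process restricted to $(y,z)$. This gives

$$\mathrm{Var}\,S=k\int(\mathbf ED_yS)^2dy+\iint_{y<z}\mathbf E\,Y(y,z)^2\,dy\,dz,\qquad Y=k\,\mathbf E\big[D_yD_zS\,\big|\,\eta\cap(y,z)\big]. \tag{20}$$

Put $\pi_m(x)=k\,\mathbf P\{\mathrm{Poi}(kx)=m\}$, with $\pi_m=0$ for $m<0$. For $m\ge0$ this is a probability density, $\|\pi_m\|_\infty\le k(m+1)^{-1/2}$, and $\pi_m'=k(\pi_{m-1}-\pi_m)$. The density of $\Gamma$ is $\pi_{k-1}$.

By Mecke's formula and (15), $\mathbf ED_yS_A$ is bounded and vanishes unless $y$ is within distance $2$ of an end of $A$. Also, $\mathbf ED_yZ_A=0$ and $D_yD_zZ_A=2\kappa_A(y,z)$. The first term of (20) is thus $O(k)=o(n/k)$. It remains to prove, for $S=S_A$ and under the respective hypotheses, that

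$$\iint_{y<z}\mathbf EY^2=O(n/k),\qquad \iint_{y<z}\mathbf E(Y-\kappa_A)^2=o(n/k). \tag{21}$$

*Step 3: computation of $Y$.* Fix $y<z$, put $d=z-y$, and now let $N=\eta((y,z))$. Note that $Y=0$ if $d>2$ or $\mathrm{dist}(y,A)>2$.

Let $s_0(v)$ be the least $s$ such that $y,z\in I(v,s)$. To the right of the point where $2P(v)=P(y)+P(z)$,

$$s_0(v)=P^{-1}\big(2P(v)-P(y)\big)-y,$$

and there is a symmetric formula on the left. Thus $s_0$ decreases to $d$ and then increases, with $|s_0'|$ bounded above and away from zero.

The second difference of $1\{j<k\}$ is $1\{j=k-1\}-1\{j=k-2\}$. Suppose that $(y,z)$ contains $k-1-m$ points other than $v$. An integration by parts shows that the conditional mean of $k^2D_yD_zT(v,\cdot)$ is

$$g_m(v)=\pi_m(s_0(v)-d)\,\tilde\phi'(v,s_0(v))+\int_{s_0(v)}^\infty\pi_m(s-d)\,\tilde\phi''(v,s)\,ds.$$

Using Mecke's formula for the points outside $(y,z)$, we obtain

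$$\begin{aligned}Y={}&-\sum_{v\in\{y,z\}\cap A}\int_{s_0(v)}^\infty\pi_{k-1-N}(s-d)\,\tilde\phi'(v,s)\,ds\\ &+\int_{A\setminus(y,z)}g_{k-1-N}(v)\,dv+\frac1k\sum_{v\in\eta\cap A\cap(y,z)}g_{k-N}(v).\end{aligned} \tag{22}$$

For every interval $\Delta$, a change of variable gives $\int_\Delta g_m=\int_d^\infty\pi_m(s-d)\,w_\Delta(s)\,ds$, where

$$w_\Delta(s)=\sum_{v\in\Delta:\ s_0(v)=s}\frac{\tilde\phi'(v,s)}{|s_0'(v)|}+\int_{\Delta\cap\{s_0\le s\}}\tilde\phi''(v,s)\,dv. \tag{23}$$

By (16), $|w_\Delta|\le C$, and $\int_y^zg_m^2\le Ck(m+1)^{-1/2}$ for $0\le m\le k$.

We now replace the last sum in (22) by $G=\int_{A\cap(y,z)}g_{k-N}$. Given $N$, the points in $(y,z)$ are independent and uniform, so the sum has conditional mean $NG/(kd)$. Its expected conditional variance is at most

$$C\,\mathbf E\Big[\frac N{kd}\,\frac{1\{N\le k\}}{\sqrt{k-N+1}}\Big]=C\,\mathbf E\,\frac{1\{N<k\}}{\sqrt{k-N}}.$$

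The integral of this over $d>0$ is $Ck^{-1}\sum_{i=1}^ki^{-1/2}=O(k^{-1/2})$.

Furthermore, $|G|\le Ck^{1/4}d$. For $d$ bounded away from zero, this follows from $|w_\Delta|\le C$. For small $d$, we have $s_0<1/2$ on $(y,z)$, so the first term of $g_m$ vanishes there. Consequently,

$$\mathbf E\Big(\frac{NG}{kd}-G\Big)^2=O(k^{-1/2}).$$

Since $y$ ranges over an interval of length $O(n/k)$, the integrated mean squared error of the replacement is $o(n/k)$. The resulting variable $Y_0$ is bounded by a constant. This proves the first part of (21).

*Step 4: the limit.* Assume the hypotheses of (ii). Let $y\in A$ be at distance more than $4$ from the ends of $A$; the other $y$ contribute $O(1)$. Fix $d\notin\{1/2,1\}$.

If $d>1$, then $N>k$ and $Y_0=0$ with probability tending to one.

If $d<1$, then $N/k=d+O_P(k^{-1/2})$. The densities $\pi_{k-N}(\cdot-d)$ and $\pi_{k-1-N}(\cdot-d)$ concentrate on $s=1+O(k^{-1/2})$, and their $L_1$-distance tends to zero in probability. Since $q\to1$, for $v$ at bounded distance from $y$ and for such $s$,

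$$s_0(v)=2\max(|v-y|,|v-z|)+o(1),\qquad |s_0'|\to2,\qquad \tilde\phi'\to1.$$

The first line of (22) therefore tends to $-2\cdot1\{d<1/2\}$. By (23), the rest of $Y_0$ tends to $1+b(1-d)$.

Thus $Y_0\to h_b(d)$ in probability, uniformly in $y$. Bounded convergence gives the second part of (21). □

## REFERENCES

1. R. M. Mnatsakanov, N. Misra, Sh. Li, and E. J. Harner, "$k_n$-Nearest Neighbor Estimators of Entropy", Math. Methods Statist. **17**, 261–277 (2008).
2. L. F. Kozachenko and N. N. Leonenko, "Sample Estimate of the Entropy of a Random Vector", Probl. Inform. Transmission **23**, 95–101 (1987).
3. H. Singh, N. Misra, V. Hnizdo, A. Fedorowicz, and E. Demchuk, "Nearest Neighbor Estimates of Entropy", Amer. J. Math. and Management Sci. **23**, 301–321 (2003).
4. M. N. Goria, N. N. Leonenko, V. V. Mergel, and P. L. Novi Inverardi, "A New Class of Random Vector Entropy Estimators and Its Applications in Testing Statistical Hypotheses", J. Nonparam. Statist. **17**, 277–297 (2005).
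5. B. van Es, "Estimating Functionals Related to a Density by a Class of Statistics Based on Spacings", Scand. J. Statist. **19**, 61–72 (1992).
6. M. D. Penrose and J. E. Yukich, "Limit Theory for Point Processes in Manifolds", Ann. Appl. Probab. **23**, 2161–2211 (2013).
7. S. Delattre and N. Fournier, "On the Kozachenko–Leonenko Entropy Estimator", J. Statist. Plann. Inference **185**, 69–93 (2017).
8. T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient Multivariate Entropy Estimation via $k$-Nearest Neighbour Distances", Ann. Statist. **47**, 288–318 (2019); arXiv:1606.00304.
9. K. Sricharan, R. Raich, and A. O. Hero, "Estimation of Nonlinear Functionals of Densities with Confidence", IEEE Trans. Inform. Theory **58**, 4135–4159 (2012).
10. S. Singh and B. Póczos, *Analysis of $k$-Nearest Neighbor Distances with Application to Entropy Estimation*, arXiv:1603.08578 (2016).
11. L. Devroye and L. Györfi, *On the Consistency of the Kozachenko–Leonenko Entropy Estimate*, arXiv:2102.12952 (2021).
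12. S. Chatterjee, "A New Method of Normal Approximation", Ann. Probab. **36**, 1584–1610 (2008).
13. W. Hoeffding, "A Class of Statistics with Asymptotically Normal Distribution", Ann. Math. Statist. **19**, 293–325 (1948).
14. G. Last, G. Peccati, and M. Schulte, "Normal Approximation on Poisson Spaces: Mehler's Formula, Second Order Poincaré Inequalities and Stabilization", Probab. Theory Related Fields **165**, 667–723 (2016).
15. B. Efron and C. Stein, "The Jackknife Estimate of Variance", Ann. Statist. **9**, 586–596 (1981).
16. G. Last and M. D. Penrose, "Poisson Process Fock Space Representation, Chaos Expansion and Covariance Inequalities", Probab. Theory Related Fields **150**, 663–690 (2011).
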